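\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}{Definition}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\X}{\mathcal X}
\newcommand{\Z}{\mathcal Z}
\newcommand{\Aud}{\mathsf{Aud}}
\newcommand{\Cert}{\mathsf{Cert}}
\newcommand{\HS}{\mathrm{HS}}

\title{Optimal Rates for Auditing and Certifying Fair Representations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An organization that releases an encoding of its data needs to know, from a finite sample, how unfair a classifier built on that encoding can be. Gitiaux and Rangwala showed that bounded $\chi^2$ mutual information is sufficient for such an audit. They proved it necessary for deterministic encoders and conjectured the same for randomized ones. We determine the minimax audit error of every encoder at every sample size, up to a universal constant. The conjecture is false: audits are consistent exactly when the encoder's densities are uniformly integrable, and they converge at rate $n^{-1/2}$ exactly when a $\chi^2$ diameter is finite. We also determine, up to a universal constant, the smallest disparity bound that can be certified for a fair representation, for a class of encoders that includes all deterministic maps with or without Gaussian noise. Up to constants and an additive $n^{-1/4}$, certifying with $n$ samples is as accurate as auditing with $n^{3/2}$. For Gaussian noise with signal-to-noise ratio $R$, the optimal dimension-free sample sizes are $e^{R^2/2+O(R)}$ for auditing and $e^{R^2/3+O(R)}$ for certifying, where the earlier bound required $e^{R^2}$.
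\end{abstract}

\section{Introduction}

A \textbf{data controller} who shares records with a \textbf{data processor} has little say over the models that the processor later trains. Fair representation learning \cite{zemel,madras} moves the safeguard upstream. The controller shares only an encoding $Z$ of the features $X$, chosen to reveal little about a sensitive attribute $S$. This protects against every processor if the law of $Z$ is nearly the same in the two groups. The controller has to check that condition from a sample.

Gitiaux and Rangwala \cite{GR} asked which encoders allow this check. They bounded the error of a plug-in auditor by a multiple of $(I_{\chi^2}/n)^{1/2}$, where $I_{\chi^2}$ is the $\chi^2$ mutual information between $X$ and $Z$. For deterministic encoders they gave the lower bound $(1-1/I_{\chi^2})^n$, and they conjectured that it extends to randomized encoders. The two bounds are exponentially far apart for large $n$, and the lower bound does not cover the noisy encoders that they recommend. \emph{This paper gives matching upper and lower bounds for each individual encoder.}

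We distinguish two tasks. To \emph{audit} is to find a classifier that is almost as unfair as the worst one; this is the task analyzed in \cite{GR}. To \emph{certify} is to output an upper confidence bound on the unfairness of all classifiers that is small when the representation is fair. We show that the optimal errors for an encoder $K$ are, up to universal constants,
\[
\inf_L\Big\{d_L+\frac{\rho(L)}{n^{1/2}}\Big\}
\qquad\text{and}\qquad
\inf_L\Big\{d_L+\frac{\rho(L)}{n^{3/4}}+\frac{\tau(L)}{n^{1/2}}\Big\}.
\]
Here $L$ is an encoder at total variation distance $d_L$ from $K$, $\rho(L)$ is its $\chi^2$ diameter, and $\tau(L)$ measures its covariance. The first formula needs no assumption on $K$. The second is always a lower bound, and it is attained under an identifiability condition that holds for deterministic and Gaussian encoders. The formulas disprove the conjecture, give the conditions that replace it, and determine how much Gaussian noise a controller has to add.

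\textbf{Related work.} FARE \cite{fare} obtains finite-sample certificates by restricting the encoder to finitely many values, and Luo, Hoag and Thomas \cite{luo} train representations with high-confidence guarantees. For Gaussian smoothing, Goldfeld et al.\ \cite{ggnp} proved parametric convergence of the empirical measure. Goldfeld and Kato \cite{gk} found the exact condition for this rate in total variation at a fixed input law. Hore and Barber \cite{hb} study distribution-free inference on the smoothed total variation distance. Our bounds concern arbitrary channels and arbitrary procedures, and they match at every $n$.

The worst disparity is an integral probability metric between the two feature laws. Such metrics can be estimated when the fat-shattering dimensions are finite \cite{aiyer}. For Boolean classes, Bun, Desai and Ferreira Pinto \cite{bun} characterize identity testing by Rademacher complexity up to a quadratic gap. The closest sharp result is that of Chan, Diakonikolas, Valiant and Valiant \cite{cdvv} on closeness testing over $k$ symbols. This is certification for a deterministic encoder with $k$ values, and our second formula extends their theorem from this channel to all channels.

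Several ingredients of the proofs are borrowed. Truncating densities is standard in channel resolvability \cite{hv,hayashi}. Lemma~\ref{lem:dual} is a change of density in the spirit of Maurey's factorization theory \cite{maurey}. The audit lower bound compares Rademacher averages at two sample sizes, as in \cite{sridharan}. The certification lower bounds adapt the heavy and light symbols of \cite{batu,valiant,dk} and the second moment method of \cite{ingster}. The certificate uses a kernel two-sample statistic \cite{gretton} whose weights are learned from part of the sample, as in the flattening method of Diakonikolas and Kane \cite{dk}.

\section{Auditing and Certifying Fair Representations}

\subsection{Background}

The feature space $\X$ and the representation space $\Z$ are standard Borel spaces. An \emph{encoder} is a Markov kernel $K$, known to the controller, with $K_x$ the law of $Z$ given $X=x$. We write $PK=\int K_x\,P(dx)$. The controller observes $n_s\ge1$ independent draws from the unknown feature law $P_s$ of each group $s\in\{0,1\}$. The letters $c,C$ denote positive universal constants that may change between occurrences, and $\asymp$ means equality up to such constants.

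Put $\xi=P_1K-P_0K$. A classifier $f:\Z\to\{0,1\}$ has demographic disparity $|\xi(f)|$, where $\xi(f)=\int f\,d\xi$. Its balanced error rate in predicting $S$ is $(1-\xi(f))/2$. The worst disparity is
\[
\Delta^*=\sup_f\xi(f)=\tfrac12\|\xi\|_1 ,
\]
where $\|\cdot\|_1$ is the total variation norm of a signed measure.

\begin{defn}{\bf Audit error.}
An auditor maps the sample to a classifier $\hat f$. The minimax audit error is
\[
\Aud_{n_0,n_1}(K)=\inf_{\hat f}\sup_{P_0,P_1}E\big[\Delta^*-\xi(\hat f)\big].
\]
Replacing $\xi(\hat f)$ by $|\xi(\hat f)|$ defines $\Aud^{\rm abs}_{n_0,n_1}\le\Aud_{n_0,n_1}$. A single index $n$ means $n_0=n_1=n$.
\end{defn}

Thus $\Aud$ is twice the minimax excess balanced error rate. The statements in \cite{GR} use $\Aud^{\rm abs}$, which does not ask the auditor to say which group is favored, and the proofs there use the balanced error rate. We treat both versions.

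\begin{defn}{\bf Certificate.}
A certificate is a statistic $U$ of $n$ draws from each group such that $\Pr(\Delta^*\le U)\ge0.9$ for all $P_0,P_1$. It has radius $\varepsilon$ if $\Pr(U\le\varepsilon)\ge0.9$ whenever $\Delta^*=0$. The infimum of the attainable radii is $\Cert_n(K)$.
\end{defn}

For a signed measure $\eta$ and a finite positive measure $\nu$, let $\|\eta\|_\nu^2=\int(d\eta/d\nu)^2d\nu$, with value $\infty$ unless $\eta\ll\nu$. For an encoder $L$ and a feature law $P$, let
\[
\Gamma_P=E_{X\sim P}\big[(L_X-PL)\otimes(L_X-PL)\big],
\]
a signed measure on $\Z^2$. The \emph{$\chi^2$ diameter} and the \emph{covariance width} of $L$ are
\[
\rho(L)=\inf_\nu\sup_{x,x'}\|L_x-L_{x'}\|_\nu,
\qquad
\tau(L)=\sup_P\inf_\nu\|\Gamma_P\|_{\nu\otimes\nu}^{1/2}.
\]
Here $\nu$ ranges over probability measures on $\Z$, and $P$ over finitely supported laws on $\X$.

\begin{defn}{\bf Profiles.}
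A surrogate of $K$ is an encoder $L$ such that $L_x$ is a measurable function of $K_x$. Put $d_L=\frac12\sup_x\|K_x-L_x\|_1$. For real $n\ge1$, with infima over surrogates, define
\[
\Psi_n(K)=\inf_L\Big\{d_L+\frac{\rho(L)}{n^{1/2}}\Big\},\qquad
\Theta_n(K)=\inf_L\Big\{d_L+\frac{\rho(L)}{n^{3/4}}+\frac{\tau(L)}{n^{1/2}}\Big\}.
\]
\end{defn}

We often omit the argument $K$. The released representation is always generated by $K$; surrogates enter only the analysis and the computation of certificates.

\subsection{Necessary Condition}

No procedure can do better than the profiles allow.

\begin{thm}\label{th:lower}
Let $K$ be any encoder.
\begin{enumerate}
\item[(a)] With $n=\min(n_0,n_1)$,
\[
\Aud_{n_0,n_1}\ge\frac{\Psi_n}{96},\qquad
\Aud^{\rm abs}_{n_0,n_1}\ge\frac{\Psi_n}{96}-\frac1{5\sqrt n}.
\]
\item[(b)] For all $n\ge1$, $\Cert_n\ge c\,\Theta_n$. This holds even if the radius is required only for pairs with $P_0=P_1$.
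\end{enumerate}
\end{thm}

A correction of order $n^{-1/2}$ is unavoidable for $\Aud^{\rm abs}$. If $\Z=\{0,1\}$, the classifier $f(z)=z$ always has $|\xi(f)|=\Delta^*$.

\textbf{Example.} A deterministic encoder with $2\le k\le\infty$ values has $\Psi_n\asymp\min\{1,\sqrt{k/n}\}$. The lower bound of \cite{GR} behaves like $(1-1/k)^n$ in this case.

\subsection{Sufficient Condition}

Let $\hat P_s$ be the empirical law of group $s$ and $\hat\xi=\hat P_1K-\hat P_0K$. The plug-in auditor of \cite{GR} is the indicator of a positive set in a Hahn decomposition of $\hat\xi$.

Call $K$ \emph{identifiable} if $P_0K=P_1K$ implies that the random measure $K_X$ has the same law under $P_0$ and $P_1$. Every deterministic encoder $Z=t(X)$ is identifiable. So is $t(X)$ plus independent noise whose characteristic function never vanishes. The map $t$ need not be injective, so the two groups may have very different feature laws.

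\begin{thm}\label{th:upper}
Let $K$ be any encoder.
\begin{enumerate}
\item[(a)] For all $P_0,P_1$, the plug-in auditor satisfies $E[\Delta^*-\xi(\hat f)]\le4\Psi_{n_0}+4\Psi_{n_1}$. Hence
\[
\Aud_{n_0,n_1}(K)\asymp\Psi_{\min(n_0,n_1)}(K).
\]
\item[(b)] There is a certificate that is at most $C\Theta_n$, with probability at least $0.9$, whenever $K_X$ has the same law in both groups. Hence, for identifiable $K$,
\[
\Cert_n(K)\asymp\Theta_n(K).
\]
\item[(c)] Without identifiability, $\Cert_n\le C\min\{\Psi_n,\ \rho(K)n^{-3/4}+\tau(K)n^{-1/2}\}$.
\end{enumerate}
\end{thm}

In particular, for every channel, $\Theta_n$ is the minimax separation rate for testing $P_0=P_1$ against $\frac12\|P_1K-P_0K\|_1>\varepsilon$. The theorems also give exact qualitative criteria.

\begin{corollary}\label{cor:iff}
Let $K$ be any encoder.
\begin{enumerate}
\item[(a)] Each of $\Aud_n$, $\Aud_n^{\rm abs}$ and $\Cert_n$ tends to zero if and only if the measures $K_x$ have uniformly integrable densities with respect to some probability measure.
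\item[(b)] Each of $\Aud_n$ and $\Aud_n^{\rm abs}$ is $O(n^{-1/2})$ if and only if $\rho(K)<\infty$. Moreover, $\sqrt n\,\Psi_n\uparrow\rho(K)$.
\end{enumerate}
\end{corollary}

Auditing and certifying are therefore possible for the same encoders. Their costs differ by a power that does not depend on the encoder.

\begin{corollary}\label{cor:23}
For every identifiable encoder and every $n\ge1$,
\[
c\,\Aud_{\lceil n^{3/2}\rceil}\le\Cert_n\le C\big(\Aud_{\lceil n^{3/2}\rceil}+n^{-1/4}\big).
\]
\end{corollary}

\subsection{$\chi^2$ Diameter versus Mutual Information}\label{sec:mi}

In our notation, $I_{\chi^2}(X,Z)=E_P\|K_X-PK\|_{PK}^2$. The appendix shows that
\begin{equation}\label{eq:compare}
\rho(K)\le6\sup_P\sqrt{I_{\chi^2}(X,Z)},
\end{equation}
so Theorem~\ref{th:upper} contains the distribution-free guarantee of \cite{GR}, up to a constant.

There is no reverse inequality. Let $\X=\{1,2,\dots\}$, and let the encoder output $j$ on input $j$ with probability $1/j$, and $0$ otherwise. For any $P$ of full support,
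\[
1+I_{\chi^2}(X,Z)\ge\sum_{j\ge1}\frac{P(j)/j^2}{P(j)/j}=\infty .
\]
The conjectured extension of \cite[Theorem 2.1]{GR} would force an audit error of at least $1$ for every $n$. But take $\nu(0)=1/2$ and $\nu(j)=3/(\pi^2j^2)$. Then $\|K_j-K_l\|_\nu^2\le2+2\pi^2/3<9$, so $\rho(K)\le3$ and $\Aud_n^{\rm abs}\le\Aud_n\le24/\sqrt n$. This disproves the conjecture.

It is observed in \cite{GR} that finite Shannon information $I_{Sh}$ at one feature law does not permit a distribution-free audit. A bound over all feature laws does, at a logarithmic rate.

\begin{corollary}\label{cor:shannon}
For $I\ge1$ and $n\ge2$, the supremum of $\Aud_n(K)$ over encoders with $\sup_PI_{Sh}(X,Z)\le I$ is $\asymp\min\{1,I/\ln n\}$.
\end{corollary}

\section{Smoothed Representations}

\subsection{Convergence under Gaussian Noise}

Let $\mathcal K_R$ be the class of encoders $K_x=\mathcal N(t(x),\sigma^2I)$, in any finite dimension, with $\|t\|_\infty=\sup_x\|t(x)\|_2\le R\sigma$. Theorem 3.1 of \cite{GR} states an audit error of order $e^{R^2/2}/\sqrt n$ on this class, which is informative once $n$ exceeds $e^{R^2}$. That rate is the case $p=2$ below.

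\begin{thm}\label{th:gauss}
Every $K\in\mathcal K_R$ satisfies
\[
\Psi_n(K)\le5\min_{1\le p\le2}n^{1/p-1}e^{(p-1)R^2/2}.
\]
Let $n_{\rm aud}$ and $n_{\rm cert}$ be the least $n$ for which $\Aud_n\le\varepsilon$, respectively $\Cert_n\le\varepsilon$, throughout $\mathcal K_R$. There is a universal $\varepsilon_0>0$ such that, for fixed $0<\varepsilon<\varepsilon_0$ and $R\to\infty$,
\[
\ln n_{\rm aud}=\frac{R^2}{2}+O_\varepsilon(R),\qquad
\ln n_{\rm cert}=\frac{R^2}{3}+O_\varepsilon(R).
\]
\end{thm}

\subsection{Choosing the Noise for a Learned Representation}

Our bounds apply to a learned map $t$ if the audit or certificate uses a held-out sample. Suppose that there are $n$ held-out points per group and $\sigma^2=\|t\|_\infty^2/(a\ln n)$. Theorem~\ref{th:gauss} and its proof show that the worst-case audit error vanishes when $a<2$ and does not when $a>2$. For the certificate radius the threshold is $a=3$. The bound in \cite{GR} vanishes only when $a<1$, so it asks for three times the noise variance that certification needs.

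The certificate of Theorem~\ref{th:upper}(b) is valid for all feature laws, but its optimality concerns fair representations. Inequality \eqref{eq:robust} below bounds its value at other laws. A controller who wants a bound close to $\Delta^*$ at every pair of laws can use $\frac12\|\hat\xi\|_1+40\Psi_n$, which lies in $[\Delta^*,\Delta^*+80\Psi_n]$ with probability at least $0.9$.

\section{Conclusion}

The cost of auditing an encoder is determined by how well it can be approximated, in total variation, by encoders of small $\chi^2$ diameter. The same quantity, evaluated at $n^{3/2}$ and supplemented by a covariance term, determines the cost of certifying an identifiable encoder. We have not determined the exact certificate radius for non-identifiable encoders or for unequal group sizes. The results concern sample size, and we make no claim about computing the optimal surrogates efficiently.

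\section{Appendix -- Proofs}

We use the following facts. If $\nu$ is a probability measure, then $\|\eta\|_1\le\|\eta\|_\nu$. If $\nu'\ge a\nu$, then $\|\eta\|^2_{\nu'}\le\|\eta\|^2_\nu/a$. For $m\le m'$,
\begin{equation}\label{eq:scale}
\sqrt{m/m'}\,\Psi_m\le\Psi_{m'}\le\Psi_m .
\end{equation}
We give $\Z$ a compact metrizable topology that generates its $\sigma$-field, which is possible for every standard Borel space. Since continuous functions are dense in $L^2(|\eta|+\nu)$,
\begin{equation}\label{eq:var}
\|\eta\|_\nu^2=\sup_{f\in C(\Z)}\{2\eta(f)-\nu(f^2)\}.
\end{equation}
If $L_X-PL$ has a density $u_X$ bounded in $L^2(\nu)$, then $\|\Gamma_P\|_{\nu\otimes\nu}$ is the Hilbert--Schmidt norm of the covariance operator of $u_X$. Its square is $E\langle u_X,u_{X'}\rangle^2$ for independent $X,X'\sim P$. Finally, the Paley--Zygmund inequality gives $\Pr(Y\ge aEY)\ge(1-a)^2(EY)^2/EY^2$ for $Y\ge0$ and $0<a<1$.

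\subsection{Proof of Theorem \ref{th:lower}(a)}

We first show that $\Psi_N$ is witnessed by $N+1$ feature values. Given $x_0,\dots,x_N$, not necessarily distinct, let $\xi_i=K_{x_i}-K_{x_0}$ have density $u_i$ with respect to a dominating measure $\lambda$. Put
\[
s(x_0,\dots,x_N)=\frac1N\int\Big(\sum_{i=1}^Nu_i^2\Big)^{1/2}d\lambda,\qquad
S_N=\sup_{x_0,\dots,x_N}s(x_0,\dots,x_N).
\]
These quantities do not depend on $\lambda$. Repeating points shows that $S_{aN}\ge S_N/\sqrt a$ for integers $a\ge1$. Let $\epsilon_i$ be independent uniform signs. Khintchine's inequality with its best constant \cite{szarek} and Minkowski's inequality give
\begin{equation}\label{eq:kh}
E\Big\|\frac1N\sum_i\epsilon_i\xi_i\Big\|_1\ge\frac s{\sqrt2},\qquad
E\Big\|\frac1N\sum_i\epsilon_i\xi_i\Big\|_1^2\le s^2 .
\end{equation}

\begin{lem}\label{lem:dual}
For every encoder and integer $N\ge1$, $\Psi_N/3\le S_N\le4\Psi_N$.
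\end{lem}

\begin{proof}
For a surrogate $L$, put $\eta_i=L_{x_i}-L_{x_0}$. For every probability measure $\nu$, the triangle and Cauchy--Schwarz inequalities give
\[
s\le\frac1N\sum_i\|\xi_i-\eta_i\|_1+\frac1N\Big(\sum_i\|\eta_i\|_\nu^2\Big)^{1/2}.
\]
Hence $S_N\le4d_L+\rho(L)/\sqrt N$, which proves the upper bound.

For the lower bound, put $r=S_N$. If $r=0$, then $K$ is constant and $\Psi_N=0$, so assume $r>0$. Fix $x_0$ and define
\[
\xi_x=K_x-K_{x_0},\qquad H(x,\nu)=\|\xi_x\|^2_{|\xi_x|+\nu}\in[0,2].
\]

\emph{A reference measure for one feature law.} Let $P$ have finite support, let $u_x$ be the density of $\xi_x$ with respect to a common $\lambda$ for $x$ in that support, and draw $X_1,\dots,X_N$ independently from $P$. Define the functions $V=(\sum_iu_{X_i}^2)^{1/2}$ and $v=EV$ on $\Z$. Then $\int v\,d\lambda\le Nr$. Also $V\le|u_{X_1}|+V'$, where $V'=(\sum_{i\ge2}u_{X_i}^2)^{1/2}$ is independent of $X_1$ and $EV'\le v$. With $0/0=0$, symmetry and Jensen's inequality give, pointwise,
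\[
v=N\,E\frac{u_{X_1}^2}{V}\ge N\,E\frac{u_{X_1}^2}{|u_{X_1}|+v}.
\]
Integrating yields $E_PH(X,v\lambda)\le r$. Adding mass to $v\lambda$ can only decrease $H$, so the same bound holds for a measure of mass exactly $Nr$.

\emph{One reference measure for all features.} The positive measures of mass $Nr$ form a convex, weakly compact set. The function $E_PH(X,\nu)$ is affine in $P$ and, by \eqref{eq:var}, convex and lower semicontinuous in $\nu$. Under these conditions, Fan's minimax theorem \cite{fan} allows us to exchange $\min_\nu$ and $\sup_P$. So there is one $\nu$ of mass $Nr$ with $H(x,\nu)\le r$ for all $x$.

\emph{The surrogate.} Let $\eta_x=w_x\xi_x$, where $w_x=d\nu/d(|\xi_x|+\nu)$. Writing $u$ and $v$ for densities of $\xi_x$ and $\nu$,
\[
\|\xi_x-\eta_x\|_1=\int\frac{u^2}{|u|+v}\le r,\qquad
\|\eta_x\|_\nu^2=\int\frac{u^2v}{(|u|+v)^2}\le r .
\]
Scale down the heavier of the positive and negative parts of $\eta_x$ to obtain $\eta_x'$ of total mass zero. The two parts of $\xi_x$ have equal mass, so $\|\xi_x-\eta_x'\|_1\le2r$. Also $\|\eta_x'\|_\nu^2\le r$. Since $(\eta_x')^-\le\xi_x^-\le K_{x_0}$, the measure $L_x=K_{x_0}+\eta_x'$ is a probability measure. It is a measurable function of $K_x$, because Jordan decompositions and Radon--Nikodym derivatives can be chosen measurably on a countably generated space. We have $d_L\le r$, and the reference measure $\nu/(Nr)$ gives $\rho(L)\le2r\sqrt N$. Thus $\Psi_N\le3r$.
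\end{proof}

We now prove part (a). By symmetry, assume $n=n_1$. Put $N=8n$ and fix $x_0,\dots,x_N$, with value $s$. Draw uniform signs $\epsilon_1,\dots,\epsilon_N$. A sample point from either group first picks a uniform index $i$. In group $0$ it then equals $x_i$ or $x_0$ with equal probabilities. In group $1$ it equals $x_i$ if $\epsilon_i=1$, and $x_0$ otherwise. By \eqref{eq:kh},
\[
\xi=\frac1{2N}\sum_i\epsilon_i\xi_i,\qquad E\Delta^*\ge\frac{s}{4\sqrt2}.
\]
Let $J$ be the set of indices picked in group $1$. It is independent of the signs, and $|J|\le n$. Split $\xi(\hat f)=D_1+D_2$ into the sums over $J$ and its complement. Each $\xi_i$ has total mass zero, so
\[
E|D_1|\le\frac1{4N}E\Big\|\sum_{i\in J}\epsilon_i\xi_i\Big\|_1\le\frac{nS_n}{4N}=\frac{S_n}{32}.
\]
Given $J$ and $\hat f$, the signs outside $J$ remain independent and uniform. Hence $ED_2=0$. Since $|\xi_i(\hat f)|\le1$, also $E|D_2|\le1/(2\sqrt N)\le1/(5\sqrt n)$.

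Let $s$ tend to $S_N\ge S_n/\sqrt8$. We obtain $\Aud_{n_0,n_1}\ge S_n/16-S_n/32=S_n/32$, and the same bound minus $1/(5\sqrt n)$ for $\Aud^{\rm abs}_{n_0,n_1}$. Lemma~\ref{lem:dual} completes the proof. \qed

\subsection{Proof of Theorem \ref{th:lower}(b)}

\begin{lem}\label{lem:prior}
Consider two priors on $(P_0,P_1)$. Suppose that $P_0=P_1$ under the first, that $\Delta^*\ge\varepsilon$ with probability at least $1/4$ under the second, and that the two laws of the sample are within total variation distance $0.1$. Then $\Cert_n\ge\varepsilon$.
\end{lem}

\begin{proof}
For a certificate of radius less than $\varepsilon$, the event $U\ge\varepsilon$ has probability at most $0.1$ under the first prior and at least $0.9/4>0.2$ under the second.
\end{proof}

The proof uses the radius only at pairs with $P_0=P_1$. We apply the lemma twice.

\begin{lem}\label{lem:heavy}
For every encoder, $\Cert_n\ge c\,\Psi_{n^{3/2}}$.
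\end{lem}

\begin{proof}
Put $m=100n$, $N=\lceil100m^{3/2}\rceil$ and $\theta=m/N\le10^{-3}$. Fix $x_0,\dots,x_N$, with value $s>0$. Independently for each $i\le N$, declare $i$ \emph{heavy} with probability $\theta$ and give it weight $w_i=1/m$. Otherwise declare it \emph{light} and give it weight $1/N$. The total weight $W$ satisfies $W\ge1$ and $EW\le2$.

A sample point picks $i$ with probability $w_i/W$ and then a mark $+$ or $-$. It equals $x_i$ for $+$ and $x_0$ for $-$. Under the first prior all marks are uniform, so $P_0=P_1$. Under the second prior, marks at heavy indices remain uniform. At a light index $i$, the mark is $\epsilon_i$ in group $1$ and $-\epsilon_i$ in group $0$.

\emph{Separation.} Under the second prior,
\[
\Delta^*=\frac Y{2W},\qquad Y=\frac1N\Big\|\sum_{i\text{ light}}\epsilon_i\xi_i\Big\|_1 .
\]
Jensen's inequality over the choice of light indices and \eqref{eq:kh} give $EY\ge(1-\theta)s/\sqrt2\ge0.7s$. Also $EY^2\le s^2$. By Paley--Zygmund, $Y\ge0.07s$ with probability at least $0.39$. Since $\Pr(W>20)\le0.1$, we have $\Delta^*\ge s/600$ with probability at least $1/4$.

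\emph{Indistinguishability.} Reveal the indices and marks, and draw a Poisson$(mW)$ number of points from each group. Under either prior, the data at different indices are then independent. The number of points at an index has the Poisson$(2\theta)$ law $(p_j)$ if the index is light, and the Poisson$(2)$ law $(q_j)$ if it is heavy.

Given $j\ge1$ points at an index, their (group, mark) pairs are independent and uniform on four values, except at a light index under the second prior. There they are uniform on one of two complementary sets of two values, chosen at random. The $\chi^2$ divergence of this mixture from the uniform law is $2^{j-1}-1$. The $\chi^2$ divergence between the priors at one index is therefore
\[
\sum_{j\ge2}\frac{(1-\theta)^2p_j^2(2^{j-1}-1)}{(1-\theta)p_j+\theta q_j}
\le\frac{e^2}{2\theta}\sum_{j\ge2}\frac{(4\theta^2)^j}{j!}\le4e^3\theta^3 .
\]
Over all indices it is at most $\exp(4e^3m^3/N^2)-1\le0.0081$. So the total variation distance is at most $0.045$.

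By Chebyshev's inequality, a group has fewer than $n$ points with probability at most $0.011$. Retaining $n$ random points per group thus reproduces the original sample up to error $0.022$ under each prior. The original sample laws are within distance $0.089$. Lemmas~\ref{lem:prior} and~\ref{lem:dual} and \eqref{eq:scale} give $\Cert_n\ge S_N/600\ge c\Psi_{n^{3/2}}$.
\end{proof}

\begin{lem}\label{lem:cov}
Every surrogate $L$ with $\rho(L)<\infty$ satisfies
\[
\frac{\tau(L)}{\sqrt n}\le C(\Cert_n+d_L)+\frac{\rho(L)}{n^{3/4}}.
\]
\end{lem}

\begin{proof}
Fix $r>\rho(L)$ and a probability measure $\nu_0$ with $\|L_x-L_{x'}\|_{\nu_0}\le r$ for all $x,x'$. Fix a finitely supported $P$ and put $T=\inf_\nu\|\Gamma_P\|_{\nu\otimes\nu}^{1/2}\le r$. It suffices to prove that
\[
T>rn^{-1/4}\quad\Longrightarrow\quad\Cert_n\ge cT/\sqrt n-d_L .
\]

\emph{Choice of geometry.} Choose a probability measure $\nu_1$ with $\|\Gamma_P\|^2_{\nu_1\otimes\nu_1}\le2T^4$, and put $\nu=\nu_0+\nu_1$. The densities $u_x=d(L_x-PL)/d\nu$ have norm at most $r$ in $L^2(\nu)$. Their covariance operator $\Sigma$ has kernel $\kappa(z,z')=E_P[u_X(z)u_X(z')]$ and satisfies $\|\Sigma\|_{\HS}^2\le2T^4$. Define
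\[
a(z)=\|\kappa(z,\cdot)\|_{L^2(\nu)},\qquad b=\int a\,d\nu\in(0,\infty).
\]
The measure $\nu'=(1+a/b)\nu$ has mass $3$. Using $\nu'/3$ in the definition of $T$,
\begin{equation}\label{eq:b}
T^4\le9\|\Gamma_P\|^2_{\nu'\otimes\nu'}\le9\int\frac{a^2}{1+a/b}\,d\nu\le9b^2 .
\end{equation}

\emph{A Gaussian perturbation.} Put $\gamma=1/200$ and $\beta=\gamma/(T\sqrt n)$. Let $g$ be a standard Gaussian vector in the span of $\{u_x:P(x)>0\}$, and let $h(x)=\beta\langle g,u_x\rangle$. Then $E_Ph=0$. The measure $(hP)L$ has density $\beta\Sigma g$, whose value at $z$ is centered Gaussian with standard deviation $\beta a(z)$. So $Y=\|(hP)L\|_1$ has $EY=\sqrt{2/\pi}\,\beta b$ and $EY^2\le\beta^2b^2$. Paley--Zygmund at level $EY/4$ and \eqref{eq:b} give
\begin{equation}\label{eq:Y}
\Pr\Big(Y\ge\frac{\gamma T}{16\sqrt n}\Big)\ge0.35 .
\end{equation}

The function $1+h$ need not be nonnegative. Clip $h$ to $[-1/2,1/2]$, subtract the $P$-mean, and call the result $\bar h$. Then $(1+\bar h)P$ is a probability measure. Clipping changes $h$ by at most $8h^4$, so
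\[
E\|h-\bar h\|_{L^1(P)}\le48\beta^4r^4\le48\gamma^4/n .
\]
The event $G=\{\|h-\bar h\|_{L^1(P)}\le\gamma^2/n\}$ therefore has probability at least $1-48\gamma^2$. It is invariant under $g\mapsto-g$. Let the first prior be $P_0=P_1=P$. Let the second be $P_0=P$ and $P_1=(1+\bar h)P$, with $g$ conditioned on $G$.

\emph{Separation.} Both $h$ and $\bar h$ have mean zero, $|\bar h|\le1$, and $\|L_x-PL\|_1\le r$. Hence, on $G$,
\[
2\Delta^*\ge Y-r\gamma^2/n-2d_L\ge Y-\gamma^2T/\sqrt n-2d_L .
\]
By \eqref{eq:Y}, $\Delta^*\ge\gamma T/(40\sqrt n)-d_L$ with conditional probability at least $1/4$.

\emph{Indistinguishability.} Relative to $P^n$, the sample of group $1$ has density $\bar F=E[\prod_{i\le n}(1+\bar h(X_i))\mid G]$, where the expectation is over $g$. Define the signed function $F$ in the same way with $h$. Expanding $1+h=(1+\bar h)+(h-\bar h)$ gives
\[
\|F-\bar F\|_{L^1(P^n)}\le(1+\gamma^2/n)^n-1\le e^{\gamma^2}-1 .
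\]
The function $F$ has mean one. Let $g'$ be an independent copy of $g$, let $y=\beta^2\langle g,\Sigma g'\rangle$, and let $\lambda_j$ be the eigenvalues of $\Sigma$. The odd moments of $y$ vanish on $G\times G$ by symmetry. Therefore
\begin{align*}
E_{P^n}F^2&=E[(1+y)^n\mid G\times G]\le\frac{E\cosh(ny)}{\Pr(G)^2}\\
&=\frac{\prod_j(1-n^2\beta^4\lambda_j^2)^{-1/2}}{\Pr(G)^2}
\le\frac{(1-2\gamma^4)^{-1/2}}{(1-48\gamma^2)^2}\le1.0025 .
\end{align*}
Thus $\|\bar F-1\|_{L^1(P^n)}\le0.05+e^{\gamma^2}-1<0.1$, and Lemma~\ref{lem:prior} applies.
\end{proof}

By Lemma~\ref{lem:cov}, $\Theta_n\le C(\Cert_n+d_L+\rho(L)n^{-3/4})$ for every surrogate. Taking the infimum gives $\Theta_n\le C(\Cert_n+\Psi_{n^{3/2}})$. Lemma~\ref{lem:heavy} now proves part (b). \qed

\subsection{Deterministic Encoders}

A constant surrogate gives $\Psi_n\le1$. If the encoder $t$ has $k<\infty$ values, the uniform reference measure gives $\rho(K)\le\sqrt{2k}$. Conversely, put $j=\min(k-1,n)$. Choose $j$ features with distinct codes other than $t(x_0)$, repeat each $\lfloor n/j\rfloor$ times, and fill the remaining places with $x_0$. Then $S_n\ge(j/n)\sqrt{\lfloor n/j\rfloor}\ge\sqrt{j/(2n)}$. By Lemma~\ref{lem:dual}, $\Psi_n\asymp\min\{1,\sqrt{k/n}\}$.

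\subsection{Proof of Theorem \ref{th:upper}}

For a surrogate $L$ and a probability measure $\nu$ for which $\sup_{x,x'}\|L_x-L_{x'}\|_\nu$ is finite,
\[
E\|(\hat P_s-P_s)L\|_\nu^2=\frac1{2n_s}E\|L_X-L_{X'}\|_\nu^2,
\]
where $X,X'$ are independent draws from $P_s$. Hence $E\|(\hat P_s-P_s)K\|_1\le4d_L+\rho(L)/\sqrt{2n_s}$, and
\begin{equation}\label{eq:plug}
E\|\hat\xi-\xi\|_1\le4\Psi_{n_0}+4\Psi_{n_1}.
\end{equation}
Let $f^*$ maximize $\xi(f)$. Since $\hat f$ maximizes $\hat\xi(f)$,
\[
\xi(f^*)-\xi(\hat f)\le(\xi-\hat\xi)(f^*-\hat f)\le\|\hat\xi-\xi\|_1 .
\]
This proves (a). For $n_0=n_1=n$, Markov's inequality and \eqref{eq:plug} show that $\frac12\|\hat\xi\|_1$ is within $40\Psi_n$ of $\Delta^*$ with probability at least $0.9$. Thus $\Cert_n\le80\Psi_n$. The remaining claims follow from the next lemma.

\begin{lem}\label{lem:cert}
For every surrogate $L$ with $\rho(L)<\infty$, there is a certificate for $K$ that is at most $C(d_L+\rho(L)n^{-3/4}+\tau(L)n^{-1/2})$, with probability at least $0.9$, whenever $P_0L=P_1L$.
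\end{lem}

\begin{proof}
Write $\rho=\rho(L)$, $\tau=\tau(L)$ and $\eta=P_1L-P_0L$. Note that
\begin{equation}\label{eq:bias}
\Delta^*\le2d_L+\tfrac12\|\eta\|_1 .
\end{equation}
If $n\le2$ or $\rho=0$, take $U=2d_L+\rho/2$. Otherwise $L$ is not constant, so $\tau>0$. Put $r=2\rho$ and fix a probability measure $\nu_*$ with $\|L_x-L_{x'}\|_{\nu_*}\le r$ for all $x,x'$. Take three disjoint batches of size $m=\lfloor n/3\rfloor$ from each group.

\emph{Learning a reference measure.} Let $Q_s$ be the empirical law of the first batch of group $s$. By the definition of $\tau$, there is a probability measure $\nu_s$ with
\[
\|\Gamma_{Q_s}\|_{(\nu_*+\nu_s)\otimes(\nu_*+\nu_s)}<2\tau^2 .
\]
The choice can be made measurably. Since $\Gamma_{Q_s}\ll\nu_*\otimes\nu_*$, we may take $\nu_s\ll\nu_*$. The left side is $L^1$-continuous in the density of $\nu_s$, by dominated convergence. So we may take the first suitable member of a fixed countable dense family. Put $\nu=(\nu_*+\nu_0+\nu_1)/3$.

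Let $e_i=L_{X_i}-P_sL$ for the points of that batch, and let $\bar e$ be their average. Then $\|e_i\|_{\nu_*}\le r$ and $\Gamma_{Q_s}=m^{-1}\sum_ie_i\otimes e_i-\bar e\otimes\bar e$. Consequently,
\[
E\|\Gamma_{Q_s}-\Gamma_{P_s}\|_{\nu_*\otimes\nu_*}\le\frac{r^2}{\sqrt m}+\frac{r^2}m\le\frac{2r^2}{\sqrt m}.
\]
Although $\nu$ depends on the batch, it always dominates $(\nu_*+\nu_s)/3$. Therefore
\begin{equation}\label{eq:hs}
E\|\Gamma_{P_s}\|_{\nu\otimes\nu}\le6\tau^2+3E\|\Gamma_{Q_s}-\Gamma_{P_s}\|_{\nu_*\otimes\nu_*}\le6\tau^2+\frac{6r^2}{\sqrt m}.
\end{equation}

\emph{The certificate.} Let $\hat\eta_1,\hat\eta_2$ be the empirical versions of $\eta$ from the second and third batches. Define
\[
D=\langle\hat\eta_1,\hat\eta_2\rangle_\nu,\qquad
b^2=240\Big(\frac{\tau^2}m+\frac{r^2}{m^{3/2}}\Big),\qquad
U=2d_L+\frac12\sqrt{(2D+50b^2)_+}.
\]
Given the first batches, $\hat\eta_1$ and $\hat\eta_2$ are independent, with mean $\eta$ and a common covariance operator $\Sigma$ for the inner product $\langle\cdot,\cdot\rangle_\nu$. We have $\|\Sigma\|_{\HS}=\|\Gamma_{P_0}+\Gamma_{P_1}\|_{\nu\otimes\nu}/m$. By \eqref{eq:hs} and Markov's inequality, $\|\Sigma\|_{\HS}\le b^2$ with probability at least $0.95$.

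On this event, put $a=\|\eta\|_\nu$. The conditional mean of $D$ is $a^2$, and its conditional variance is
\[
2\langle\eta,\Sigma\eta\rangle_\nu+\|\Sigma\|_{\HS}^2\le2a^2b^2+b^4 .
\]
By Chebyshev's inequality, with conditional probability at least $0.95$,
\[
|D-a^2|\le\sqrt{40}\,ab+\sqrt{20}\,b^2\le a^2/2+25b^2 .
\]
In that case $a^2\le2D+50b^2\le3a^2+100b^2$. Combining this with \eqref{eq:bias} and $\|\eta\|_1\le a\le\sqrt3\|\eta\|_{\nu_*}$, we obtain, for all $P_0,P_1$ and with probability at least $0.9$,
\begin{equation}\label{eq:robust}
\Delta^*\le U\le2d_L+\tfrac32\|P_1L-P_0L\|_{\nu_*}+5b .
\end{equation}
This proves the lemma.
\end{proof}

Taking $L=K$ completes (c). For (b), if $\Theta_n=0$, then $K$ is constant by Lemma~\ref{lem:dual}, and $U=0$ works. Otherwise choose $L$ within a factor two of the infimum defining $\Theta_n$. If $K_X$ has the same law in both groups, so does $L_X$, and thus $P_0L=P_1L$. Lemma~\ref{lem:cert} gives the claim. \qed

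\subsection{Proof of Corollary \ref{cor:iff}}

\begin{lem}\label{lem:trunc}
Let $K_x$ have density $k_x$ with respect to a probability measure $\nu$. For $M\ge1$, put
\[
\alpha=\sup_x\int_{k_x>M}k_x\,d\nu,\qquad\beta^2=\sup_x\int_{k_x\le M}k_x^2\,d\nu\le M .
\]
Then $\Psi_n\le3\alpha+2\beta/\sqrt n$.
\end{lem}

\begin{proof}
Let $L_x$ have density $k_x1_{\{k_x\le M\}}+K_x\{k_x>M\}$. Then $d_L\le\alpha$ and $\|L_x\|_\nu\le\beta+\alpha$. The densities are nonnegative, so $\rho(L)\le\sqrt2(\beta+\alpha)$.
\end{proof}

(a) By Theorems~\ref{th:lower} and~\ref{th:upper} and the inequality $\Theta_n\ge\Psi_{n^{3/2}}$, each of the three quantities tends to zero if and only if $\Psi_n$ does. Uniform integrability implies $\Psi_n\to0$ by Lemma~\ref{lem:trunc} with $M=\sqrt n$.

Conversely, suppose that $\Psi_n\to0$. There are surrogates at distances $d_j\to0$ from $K$, with finite diameters $r_j$ relative to probability measures $\nu_j$. For fixed $x_0$, all $x$ and all measurable $B$,
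\[
K_x(B)\le K_{x_0}(B)+2d_j+r_j\sqrt{\nu_j(B)}.
\]
Put $\nu=\frac12K_{x_0}+\sum_{j\ge1}2^{-j-1}\nu_j$. Then $\sup_xK_x(B)\to0$ as $\nu(B)\to0$. So the densities $dK_x/d\nu$ exist and are uniformly integrable.

(b) The sequence $\sqrt n\Psi_n$ is nondecreasing, with limit $r\le\rho(K)$. Suppose that $r<\infty$. Choose surrogates at distances $d_n\to0$, with diameters at most $r+1/n$ relative to probability measures $\nu_n$. For continuous $f$,
\[
|K_x(f)-K_{x'}(f)|\le4d_n\|f\|_\infty+(r+1/n)\,\nu_n(f^2)^{1/2}.
\]
Pass to a subsequence along which $\nu_n$ converges weakly to some $\nu$. By \eqref{eq:var}, $\|K_x-K_{x'}\|_\nu\le r$ for all $x,x'$. Hence $r=\rho(K)$. The statements about rates follow from part (a) of the two theorems. \qed

\subsection{Proof of Corollary \ref{cor:23}}

We first show that $\tau(L)\le2\sqrt{\rho(L)}$. Suppose that $L$ has diameter at most $r$ relative to $\nu_0$. Given $P$, put $\nu=(\nu_0+PL)/2$, $p=d(PL)/d\nu\le2$ and $u_x=d(L_x-PL)/d\nu$. In $L^2(\nu)$ we have $|\langle u_x,u_{x'}\rangle|\le2r^2$. Moreover $E|u_X|\le2p$ pointwise, so
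\[
E|\langle u_X,u_{X'}\rangle|\le4\int p^2d\nu\le8 .
\]
Thus $\|\Gamma_P\|^2_{\nu\otimes\nu}\le16r^2$, as required.

It follows that $\tau(L)/\sqrt n\le\rho(L)n^{-3/4}+n^{-1/4}$, and hence
\[
\Psi_{n^{3/2}}\le\Theta_n\le2\Psi_{n^{3/2}}+n^{-1/4}.
\]
Now apply Theorem~\ref{th:upper} and \eqref{eq:scale}. \qed

\subsection{$\chi^2$ Diameter versus Mutual Information}

\textbf{Proof of \eqref{eq:compare}.} Given $x_0,\dots,x_N$, take $P=\frac12\delta_{x_0}+\frac1{2N}\sum_{i\ge1}\delta_{x_i}$. Then
\[
\frac1N\sum_i\|\xi_i\|^2_{PK}\le\frac2N\sum_i\|K_{x_i}-PK\|^2_{PK}+2\|K_{x_0}-PK\|^2_{PK}=4I_{\chi^2}(X,Z).
\]
By Cauchy--Schwarz, $\sqrt NS_N\le2\sup_P\sqrt{I_{\chi^2}}$. Apply Lemma~\ref{lem:dual} and Corollary~\ref{cor:iff}(b).

\textbf{Proof of Corollary \ref{cor:shannon}.} By Kemperman's theorem \cite{kemperman}, a channel with $\sup_PI_{Sh}\le I$ admits a probability measure $\nu$ with $\mathrm{KL}(K_x\|\nu)\le I$ for all $x$. Since $u\ln u\ge-1$, Lemma~\ref{lem:trunc} applies with $\alpha\le(I+1)/\ln M$. Taking $M=\sqrt n$ gives
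\[
\Psi_n\le\frac{6(I+1)}{\ln n}+2n^{-1/4}\le\frac{CI}{\ln n}.
\]
Also $\Psi_n\le1$. For the lower bound, let $\X=\{0,\dots,n\}$. Release $x$ with probability $p=\min\{1,I/\ln(n+1)\}$, and an erasure symbol otherwise. Then $I_{Sh}\le p\ln(n+1)\le I$ for every input law, while $S_n\ge p$. Lemma~\ref{lem:dual} and Theorem~\ref{th:upper}(a) finish the proof. \qed

\subsection{Proof of Theorem \ref{th:gauss}}

Take $\nu=\mathcal N(0,\sigma^2I)$ and $1\le p\le2$. Gaussian integration gives $\int k_x^p\,d\nu\le B:=e^{p(p-1)R^2/2}$. In Lemma~\ref{lem:trunc}, choose $M=(nB)^{1/p}$. Then
\[
\alpha\le M^{1-p}B=M/n,\qquad\beta^2\le M^{2-p}B=M^2/n .
\]
So $\Psi_n\le5M/n$, which is the first claim.

For $0<u\le R$, the choice $p=1+u/R$ shows that $\Psi_n\le5e^{-u^2/2}$ whenever $\ln n\ge(R+u)^2/2$. Take $u$ large in terms of $\varepsilon$ alone. Theorem~\ref{th:upper}(a) gives the upper bound on $n_{\rm aud}$. Gaussian encoders are identifiable, so Corollary~\ref{cor:23} gives the upper bound on $n_{\rm cert}$.

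For the lower bounds, let $R\ge5$ and $N=\lfloor e^{(R-2)^2/2}\rfloor$. In $\mathbb R^N$, let $t(x_0)=0$, and let $t(x_i)$ be $R\sigma$ times the $i$th basis vector. Let $B_i$ be the set on which the $i$th coordinate is the only one exceeding $(R-2)\sigma$. These sets are disjoint. For a standard normal $g$, the bound $\Pr(g>v)\le\frac12e^{-v^2/2}$ for $v\ge0$ gives
\[
K_{x_i}(B_i)\ge1-\Pr(g>2)-N\Pr(g>R-2)\ge0.4 .
\]
Therefore
\[
S_N\ge\frac1N\sum_i\big(K_{x_i}(B_i)-K_{x_0}(B_i)\big)\ge0.4-\frac1N\ge\frac13 ,
\]
and $\Psi_N\ge1/12$. By Theorem~\ref{th:lower} and \eqref{eq:scale}, there is a universal $\varepsilon_0>0$ such that $\Aud_n\ge\varepsilon_0$ for $n\le N$ and $\Cert_n\ge\varepsilon_0$ for $n\le N^{2/3}$. Since $\ln N=R^2/2-O(R)$, the theorem follows. \qed

\end{document}
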